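# The Exchange Rate between Depth and Width of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Lai and Wang showed that every ReLU network has a wide and shallow quasi-equivalent: a network that agrees with it outside a set of arbitrarily small measure, with a size independent of that measure. We determine the worst-case cost of such conversions. Reducing $L$ hidden layers of width $W$ to any number $2\le k<L$ of hidden layers takes width $2^{\Theta(WL/k)}$, provided the input dimension is at least $W/4$. For residual networks on $\mathbb R^D$, it takes width $(1+W/D)^{\Theta(DL/k)}$, up to a factor $D$, for all $D$ and $W$. If the wide network may use short chains of intra-layer links, we also identify the constant in the exponent. For fixed $D\ge W\ge2$ and $L/k\to\infty$, the least width is $M^{(1+o(1))/k}$, where $M$ is the largest number of simplices that the original architecture can generate. The lower bounds extend to classification and, with a loss depending on $k$, to quadratic neurons.

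## 1. Introduction

Width and depth can replace each other in a ReLU network. Fan, Lai and Wang (2020) made this constructive. They cut the domain of a network into $M$ simplices and rebuilt the network, up to a set of arbitrarily small measure, with either width or depth proportional to $M$. Behind their construction lie two questions: whether one of the two directions should be preferred, and how they interact. A quantitative answer is an exchange rate. If $L$ layers of width $W$ must be replaced by $k<L$ layers, how wide do those layers have to be?

The known lower bounds are of two kinds. Counting linear pieces gives a width of about $W^{L/k}$ (Montúfar et al., 2014; Telgarsky, 2016; Arora et al., 2018), which is only polynomial in $W$ when the depth is halved. Safran (2026) recently proved an exponential separation between all adjacent fixed depths: removing one layer from a network of width $O(D^4)$ can require a width of about $2^D$. This is $2^{\Omega(W^{1/4})}$. Neither bound comes close to the number of activation patterns, which can be $2^{\Theta(WL)}$.

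Our main contribution is to show that the cost is essentially the $k$-th root of the number of activation patterns. Table 1 summarizes the results. We obtain the order of the exponent for every pair of depths, and its leading constant when the wide network has the intra-layer links proposed by Fan, Lai and Wang. They also asked for depth separation to be reconsidered in the presence of such links. We show that it survives chains of any length.

**Table 1.** Width $w$ needed to reduce $L$ fully connected hidden layers of width $W$ to $k$ hidden layers, in sufficiently high input dimension.

| Result | Setting | $\log_2 w$ |
|---|---|---|
| Counting pieces | $k<L$ | $\ge (L/k)\log_2W-O(1)$ |
| Safran (2026) | $L=k+1$, $k$ fixed | $\Omega(W^{1/4})$ |
| **Theorem 2** | all $2\le k<L$, with or without links | $\Theta(WL/k)$ |
| **Theorem 3(a)** | $W$ fixed, $L/k\to\infty$, short links | $(1+o(1))\,k^{-1}\log_2M$ |
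| **Theorem 3(b)** | $W\ge8$ fixed, $k=2$, $L\to\infty$, no links | $(1+o(1))\log_2M$ |
| **Theorem 5** | $L=k+1$, $k$ fixed, quadratic neurons | $\Omega(W)$ |

Our lower bounds follow the scheme of Safran (2026), which builds on Safran, Reichman and Valiant (2024). One plants many tiny copies of a hard function so that a hyperplane meets few of them, and then removes the layers of the shallower network one at a time. Safran spends $O(D^4)$ neurons to put $2^D$ copies in general position. We prove two facts that make the scheme tight:

1. General position costs no neurons. An arbitrarily small perturbation of the weights provides it across many layers at once.
2. A network with the largest possible number of activation patterns contains a segment that creates copies at the same exponential rate.

The upper bounds apply the fan-shaped functions of Fan, Lai and Wang to segments of the network.

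Several other studies are related. Eldan and Shamir (2016) separated two hidden layers from one. Krishnan and Mossel (2026) proved a depth–width tradeoff for exact computation on Boolean inputs. Brunck et al. (2026) showed that two hidden layers represent every ReLU network exactly, and our lower bounds limit the efficiency of any such representation. In the opposite direction, Vardi, Yehudai and Shamir (2022) approximated wide networks by narrow ones at polynomial cost.

## 2. The Exchange Law for ReLU Networks

### 2.1 Preliminaries

We write $\sigma(z)=\max\{0,z\}$ and $\log=\log_2$. Depth means the number of hidden layers. Weights are arbitrary real numbers.

**Definition 1 (Networks to be converted).** The class $\mathrm{FC}(D,W,L)$ consists of the functions
$$T_{L+1}\circ\sigma\circ T_L\circ\cdots\circ\sigma\circ T_1:\mathbb R^D\to\mathbb R,$$
where the $T_i$ are affine and each hidden layer has $W$ neurons. The class $\mathrm{Res}(D,W,L)$ consists of affine functionals applied to compositions of $L$ residual blocks
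$$x\mapsto x+\sum_{i=1}^W v_i\,\sigma(u_i\cdot x+c_i),\qquad x\in\mathbb R^D.$$

Conjugating a block by an invertible affine map gives another block. Hence invertible affine maps may be inserted between blocks for free. On a bounded domain, one neuron with a large bias can carry one coordinate, so there
$$\mathrm{Res}(d,W,L)\subseteq \mathrm{FC}(d,W+d,L).\tag{1}$$

**Definition 2 (Target networks).** A $(k,w,H)$-network has at most $k$ hidden layers of at most $w$ neurons each, and an affine output. The neurons of each layer are divided into chains of length at most $H$:
$$g_1=\sigma(\ell_1),\qquad g_j=\sigma(\ell_j+a_jg_{j-1}).$$
Each $\ell_j$ is affine in the input and in the neurons of earlier layers.

Thus $H=1$ means that there are no intra-layer links. Our lower bounds allow shortcuts between layers, and our upper bounds do not use them.

**Definition 3 (Cost of quasi-equivalence).** For a class $\mathcal F$, let $w_H(\mathcal F,k)$ be the least $w$ with the following property. For every $f\in\mathcal F$ and every $\delta>0$, some $(k,w,H)$-network equals $f$ on $[-1,1]^D$ outside a set of Lebesgue measure less than $\delta$.

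A lower bound on $w_H$ also applies to exact representation. By Fubini's theorem, it remains valid when unused input coordinates are added.

**Definition 4 (Patterns).** The pattern of a network at $x$ is the binary vector $s$ recording which pre-activations are positive. To *freeze* neuron $i$ according to $s$ is to replace its activation $\sigma(z)$ by $s_iz$. For fixed $W$, let $N(L)$ be the largest number of patterns of a network in $\mathrm{FC}(W,W,L)$, with $N(0)=1$.

A larger input dimension gives no more patterns, since the first pre-activation vector lies in $\mathbb R^W$. For fixed $D\ge W$, each activation polytope in the cube has at most $WL+2D$ facets, so it splits into polynomially many simplices. The largest value of the simplex count $M$ of Fan, Lai and Wang is therefore $N(L)^{1+o(1)}$.

We use two standard facts.

- Any $W$ affine functions on $\mathbb R^D$ have at most $R=\sum_{j\le D}\binom Wj$ patterns (Zaslavsky, 1975).
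- If $X\subseteq\{0,1\}^b$ has more than $\sum_{i<e}\binom bi$ elements, then $X$ takes all $2^e$ values on some $e$ coordinates (Sauer, 1972).

**Proposition 1.** *Suppose that all the functions $\ell_j$ of one layer of a $(k,w,H)$-network are affine in $x$ on a full-dimensional convex set $C$. Then there is a list of at most $w\min\{H,w\}$ nonzero affine functions such that every neuron of the layer is affine on each connected subset of $C$ avoiding their zeros.*

*Proof.* For one chain, put $\ell_{j,j}=\ell_j$ and $\ell_{i,j}=\ell_j+a_j\ell_{i,j-1}$ for $i<j$. List those that are not identically zero. On a connected set avoiding their zeros, each $\ell_{i,j}$ has constant sign. By induction on $j$, the neuron $g_j$ is then either $0$ or one fixed $\ell_{i,j}$ throughout the set. A chain of length $m$ contributes at most $m(m+1)/2\le m\min\{H,w\}$ functions. ∎

**Definition 5.** A finite family of points of $\mathbb R^d$ is *$r$-determining* if no nonzero polynomial of degree at most $r$ vanishes on it. Let $\kappa(d,r)$ be the least integer such that, for every $b$, every $X\subseteq\{0,1\}^b$ with $|X|>\kappa(d,r)$ has an $r$-determining image under some linear map $\mathbb R^b\to\mathbb R^d$.

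A family is $r$-determining exactly when the matrix evaluating the monomials of degree at most $r$ at its points has full column rank. This condition is open and invariant under invertible affine maps.

### 2.2 Motivating Example

Apply the fold $y\mapsto2|y|-1$ to each of $d$ coordinates, and repeat this $t$ times. The resulting map has $2^{dt}$ zeros. They form a grid that $2^t$ hyperplanes cover, and indeed a single layer of about $d\,2^t$ neurons computes the whole map. So a large number of regions does not by itself make a network hard to flatten.

Now perturb all the weights slightly. The zeros survive, but they are no longer aligned. We will show that they are in at least as general a position as the subset sums $\sum_i s_iv_i$ of generic vectors, indexed by the patterns $s$. For subset sums,
$$\kappa(d,1)\le2^{d-1}.\tag{2}$$
Indeed, an affine subspace of dimension $e$ projects injectively onto some $e$ coordinates, so it contains at most $2^e$ binary vectors. A set of more than $2^{d-1}$ binary vectors therefore has an affine hull of dimension at least $d$. Some linear map sends this hull onto $\mathbb R^d$.

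After the perturbation, covering the zeros takes at least $2^{dt-d+1}$ hyperplanes instead of $2^t$. The loss in (2) is paid only once, however large $t$ is.

### 2.3 Exchanging Depth for Width

Throughout, $1\le k<L$, and
$$t=\lceil L/k\rceil-1,\qquad t'=\big\lceil L/\lfloor k/2\rfloor\big\rceil-1\quad(k\ge2),\qquad p_d=(\lfloor W/d\rfloor+1)^d.$$
Note that $t\ge1$ and $kt+1\le L$.

#### 2.3.1 Regression Networks

**Theorem 1 (Explicit Bounds).** *Let $w_H=w_H(\mathrm{Res}(D,W,L),k)$.*

*(a) For every $H$ and every $1\le d\le\min\{D,W\}$,*
$$w_H\cdot\min\{H,w_H\}\ge p_d^{\,t}/2^{d-1}.$$

*(b) If $H\ge tW+1$, then $w_H\le(tW+1)(2D+W)R^t$. If $k\ge2$, then $w_1\le(t'W+1)(2D+W)R^{t'}$.*

**Theorem 2 (Exchange Law).** *Let $2\le k<L$ and $\Lambda=D\log(1+W/D)$. For all $D$, $W$ and $H$,*
$$\frac{\Lambda L}{32k}\le\log w_H(\mathrm{Res}(D,W,L),k)\le\frac{14\Lambda L}{k}+\log D.$$
*For all $W\ge4$, $D\ge W/4$ and $H$,*
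$$\frac{WL}{28k}\le\log w_H(\mathrm{FC}(D,W,L),k)\le\frac{7WL}{k}.$$

Our main result identifies the leading constant.

**Theorem 3 (Root Law).** *Fix $D\ge W\ge2$, let $\mathcal F=\mathrm{FC}(D,W,L)$, and let $L/k\to\infty$, with $k$ fixed or growing.*

*(a) If $tW+1\le H\le2^{o(t)}$, then*
$$w_H(\mathcal F,k)=N(L)^{(1+o(1))/k}.$$

*(b) If $W\ge8$ and $k\ge2$, then*
$$N(L)^{(1-o(1))/(k-1)}\le w_1(\mathcal F,k)\le N(L)^{(1+o(1))/\lfloor k/2\rfloor}.$$

We prove the upper bounds in Appendix A, complete Theorems 1 and 2 in Appendix B, and complete Theorem 3 in Appendix C.

**Remark 1.** For residual networks with $W\le D$, we have $p_W=R=2^W$. With $H=tW+1$, Theorem 1 gives
$$2^{W(t-1)}/H\le w_H\le3DH\,2^{Wt}.$$
Hence $k\log w_H\sim WL$ when $L/k\to\infty$ and $\log D=o(WL/k)$. In the worst case, one linked layer of width $w$ replaces about $\log w$ neurons of the original network.

**Remark 2.** By (1) and Theorem 1(a), removing a single layer from a fully connected network of width $4d$ on $\mathbb R^d$ can require width $2^{d+1}$ without links. This holds at every depth. By Theorem 2, the exponent is optimal up to a constant factor when at least two hidden layers remain.

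#### 2.3.2 Classification Networks

A network $G$ classifies $x$ according to whether $G(x)>0$. Well below the width in Theorem 1(a), the error of a shallower classifier can be close to that of a coin toss.

**Theorem 4.** *For $1\le d\le\min\{D,W\}$, there are $f\in\mathrm{Res}(D,W,L)$ and a probability density on $[-1,1]^D$ under which every $(k,w,H)$-network disagrees with the labels of $f$ with probability at least*
$$\frac12\cdot\frac{W}{W+1}\Big(1-\frac{kwH\,2^{d-1}}{p_d^{\,t}}\Big).$$

*Proof.* Take the function (4) of Appendix B. Choose one of its level-$k$ cells uniformly, and then a uniform point in that cell. Unused coordinates are uniform, and we condition on them. By Lemma 5, the target network is affine on the chosen cell with probability at least the last factor.

In affine coordinates $y$ on the cell, $f$ is a zigzag in $y_1$ with $W+1$ equal pieces, and it changes sign at the middle of each piece. With the other coordinates fixed, an affine classifier is constant on all but at most one piece. It is wrong on half of each piece on which it is constant. ∎

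Conversely, the networks in Theorem 1(b) achieve arbitrarily small error under every input distribution, as Appendix A shows.

## 3. The Exchange Law Extended to Quadratic Neurons

### 3.1 Preliminaries

**Definition 6.** In a *quadratic network*, each hidden neuron is $\sigma(P)$, where $P$ is any polynomial of degree at most two in the input and the neurons of earlier layers. The output is such a polynomial as well. We define $w_{\rm quad}(\mathcal F,k)$ as in Definition 3.

This includes conventional neurons and the quadratic neurons of Fan, Cong and Wang (2018) with ReLU activation. We use the fact that a nonzero polynomial of degree at most $r$ in $d$ variables over $\mathbb F_q$ has at most $rq^{d-1}$ zeros (Schwartz, 1980).

### 3.2 Motivating Example

A quadratic network can multiply $2^j$ affine factors in $j$ layers. This is the factorization behind the wide quadratic networks of Fan, Lai and Wang. A single pre-activation can then vanish on $2^j$ hyperplanes, or on a curved hypersurface of that degree. We therefore need a version of (2) for degree $2^k$.

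### 3.3 Lower Bounds for Quadratic Networks

The next proof uses random linear hashing (Carter and Wegman, 1979).

**Lemma 1.** $\kappa(d,r)\le(4r)^d$.

*Proof.* Let $|X|>(4r)^d$. By Bertrand's postulate there is a prime $q$ with $2r<q<4r$. For a uniformly random $V\in\mathbb F_q^{d\times b}$ and distinct $s,s'\in X$, we have $Vs=Vs'$ with probability $q^{-d}$. So some $V$ has at most
$$|X|+|X|^2q^{-d}\le2|X|^2q^{-d}$$
ordered pairs $(s,s')$ with $Vs=Vs'$. By Cauchy–Schwarz, $|VX|\ge q^d/2>rq^{d-1}$.

Hence no nonzero polynomial of degree at most $r$ over $\mathbb F_q$ vanishes on $VX$. Lift $V$ to an integer matrix. The evaluation matrix of the lifted points has full column rank modulo $q$, and therefore over $\mathbb R$. ∎

**Theorem 5.**

*(a) For $1\le d\le\min\{D,W\}$,*
$$w_{\rm quad}(\mathrm{Res}(D,W,L),k)\ge p_d^{\,t}/2^{d(k+2)}.$$

*(b) For all $k,d\ge1$, there are $f\in\mathrm{FC}(d,2^{k+3}d,k+1)$ and a probability density under which every quadratic network of depth $k$ and width at most $2^d/(3k)$ has classification error at least $1/4$.*

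*(c) For fixed $k$ and $D\ge W\ge2$, as $L\to\infty$,*
$$w_{\rm quad}(\mathrm{FC}(D,W,L),k)\ge N(L)^{(1-o(1))/k}.$$

*Proof.* We use the terminology of Appendix B. Take an $(n,\kappa,2^k)$-copier. Suppose that the neurons of the first $j-1$ layers are polynomials of degree at most $2^{j-1}$ on a cell of level $j-1$. The pre-activations of layer $j$ then have degree at most $2^j$ there. Those that are not identically zero have zeros in at most $\kappa w$ children altogether. On every other child, the neurons of layer $j$ are polynomials of degree at most $2^j$.

Thus, if $\kappa w<n$, the output is a polynomial of degree at most $2^{k+1}$ on at least $(n-\kappa w)^k$ cells of level $k$. A polynomial agrees with a zigzag on a set of positive measure in at most one of its pieces. So quasi-equivalence to the function (4) requires $w\ge n/\kappa$. Lemmas 1 and 4 now give (a), and the copier (5) of Appendix C gives (c).

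For (b), take residual blocks of width $W=(2^{k+3}-1)d$ and $t=1$, and apply (1). Here $n/\kappa\ge2^d$, so the output is a polynomial on at least $2/3$ of the cells. Along $y_1$, its label is constant on all but $2^{k+1}$ of the $W+1\ge2^{k+3}$ pieces. As in Theorem 4, the error is at least $\frac23\cdot\frac34\cdot\frac12=\frac14$. ∎

Since $f$ is itself a quadratic network, part (b) separates all adjacent fixed depths of quadratic networks exponentially.

## 4. Discussions

**Directional preference.** For $k=jL$, a residual network can be computed exactly at width $4D+\lceil W/j\rceil$, by evaluating each block in $j$ batches while carrying its input and a running sum. Adding depth thus reduces width in proportion, down to the scale of $D$. Removing depth has an exponential price, starting with the first layer removed.

**Intra-layer links.** Fan, Lai and Wang bounded the number of breakpoints of a chain of $H$ neurons by $2^H-1$, and noted that this bound no longer yields depth separation; see also Fan et al. (2023). The proof of Proposition 1 shows that $H(H+1)/2$ hyperplanes suffice. By Theorem 3, chains of subexponential length save asymptotically at most a factor $k/\lfloor k/2\rfloor$ in the exponent. Dense links are different, since they can place an entire deep network inside one layer.

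**Limitations.** The results concern the worst case. The hard networks have large weights, and the densities in Theorems 4 and 5 are highly concentrated. Separations between large constant depths under regular distributions would imply new lower bounds for threshold circuits (Vardi and Shamir, 2020).

We also leave three quantitative questions open.

- Without links and for $k\ge3$, the exponents in Theorem 3(b) differ by a factor of at most two.
- For fully connected networks with $D\ll W$, Theorem 1 and (1) give an exponent of order $(L/k)D\log(W/D)$. We have no matching upper bound when $k$ is unbounded.
- The root law does not evaluate the growth rate of $N(L)$.

## 5. Conclusion

We have determined the order of the exchange rate from depth to width for all residual networks, and for fully connected networks whose input dimension is at least a quarter of their width. With short intra-layer links, the least width at depth $k$ is asymptotically the $k$-th root of the largest simplex count. The complexity measure of Fan, Lai and Wang therefore governs the lower bound for the conversion as well as the upper bound.

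## Appendix A. Proof of the Upper Bounds

**Sketch of proof.** We cut the network into segments. Within a segment we try all patterns in parallel, and a fan-shaped gate silences every wrong pattern.

**Lemma 2.** *Consider a segment of $t+1$ blocks or layers with $m$ inputs, whose first $t$ blocks or layers have at most $n$ patterns. There are networks $G_\mu$, $\mu=1,2,\dots$, of width at most $(tW+1)(2m+W)n$ such that, for every $x$, the value $G_\mu(x)$ equals the output of the segment for all large $\mu$. They can be chosen with one hidden layer and chains of length $tW+1$, or with two hidden layers and no links.*

*Proof.* Put $b=tW$. Fix one of the $n$ patterns $s$, and freeze the first $b$ neurons accordingly. Their pre-activations become affine functions $z_1,\dots,z_b$ of $x$. By induction over layers, $x$ has pattern $s$ exactly when $z_i(x)>0$ for $s_i=1$ and $z_i(x)\le0$ for $s_i=0$.

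Up to a constant independent of $s$, the frozen segment is a linear combination of at most $2m+W$ functions $\sigma(g)$ with $g$ affine. These are its last $W$ neurons and, for a residual block, the positive and negative parts of the skipped state. It suffices to compute each $\sigma(g)$ multiplied by the indicator of pattern $s$.

Set
$$e_i=\begin{cases}1-\mu z_i,&s_i=1,\\ \mu z_i,&s_i=0.\end{cases}$$
Fix $x$ and let $\mu$ be large. Then $e_i\le0$ if the $i$-th sign condition holds, and $e_i\ge1$ if it fails. In both cases $|e_i|=O(\mu)$.

With two layers, the required product is $\sigma\big(g-\mu\sum_i\sigma(e_i)\big)$. The first layer also carries $x$ in $2m$ neurons.

With one linked layer, use the chain
$$\gamma_1=\sigma(e_1),\qquad\gamma_i=\sigma(e_i+\mu^2\gamma_{i-1})\quad(2\le i\le b),\qquad\gamma_{b+1}=\sigma(g-\mu\gamma_b).$$
If all conditions hold, then $\gamma_b=0$ and $\gamma_{b+1}=\sigma(g)$. Otherwise $\gamma_i\ge1$ from the first failure up to $i=b$, and $\gamma_{b+1}=0$. Counting neurons gives the stated width. ∎

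Cut the given network into at most $k$ segments of at most $t+1$ blocks or layers, and compose the networks $G_\mu$. For each input, the first segment is eventually exact. The second then receives a fixed input and is eventually exact, and so on. By dominated convergence, the set of errors has measure tending to zero under every finite Borel measure. Without links, use at most $\lfloor k/2\rfloor$ segments and replace $t$ by $t'$.

For residual networks, $m=D$ and $n\le R^t$, which proves Theorem 1(b). For fully connected networks, cut at the pre-activation vectors, so that $m=W$ and $n\le N(t)\le2^{Wt}$. This gives
$$w_H\le3W(tW+1)N(t)\quad(H\ge tW+1),\qquad w_1\le3W(t'W+1)N(t').\tag{3}$$

## Appendix B. Proof of Theorems 1 and 2

**Sketch of proof.** A perturbed folding network of $t$ blocks makes $p_d^{\,t}$ tiny copies of the cube, and a hyperplane meets few of them. We iterate it $k$ times. Each iteration makes one more layer of the target affine on most copies.

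Let $Q=[-1,1]^d$. Following Safran (2026), call $\Psi:\mathbb R^d\to\mathbb R^d$ an *$(n,\kappa,r)$-copier* if there are $n$ disjoint closed parallelepipeds in $Q$ such that:

- $\Psi$ maps each of them affinely and bijectively onto $Q$;
- the zero set of a nonzero polynomial of degree at most $r$ meets at most $\kappa$ of them.

A zero of a network $S:\mathbb R^d\to\mathbb R^d$ is *regular* if no pre-activation vanishes there and the Jacobian is invertible. Distinct regular zeros have distinct patterns. Under small changes of the parameters they persist, keep their patterns, and are rational functions of the parameters.

**Lemma 3.** *Suppose that $S$ has $n$ regular zeros in the interior of $Q$, any $\kappa+1$ of which are $r$-determining. Then $S/\eta$ is an $(n,\kappa,r)$-copier for all small $\eta>0$.*

*Proof.* Near each zero, $S$ is an invertible affine map. Take the local preimages of $\eta Q$. As $\eta\to0$ they shrink to the zeros. Being $r$-determining is an open condition, so for small $\eta$ any points chosen from $\kappa+1$ different preimages are $r$-determining. ∎

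**Lemma 4.** *For $d\le W$, there is a $(p_d^{\,t},\kappa(d,r),r)$-copier consisting of $t$ residual blocks of width at most $W$ followed by an invertible affine map.*

*Proof.* We start from the folding construction of Montúfar et al. (2014). The zigzag
$$\zeta_B(y)=B\Big(y+1+2\sum_{i=1}^{B-1}(-1)^i\sigma(y+1-2i/B)\Big)-1$$
maps each of $B$ equal subintervals of $[-1,1]$ affinely onto $[-1,1]$. Take $B=\lfloor W/d\rfloor+1$, apply $\zeta_B$ to every coordinate, and iterate $t$ times. The resulting map has $p_d^{\,t}$ zeros inside $Q$. They are regular, because breakpoints are mapped into the invariant set $\{-1,1\}$.

Write this map as $\alpha\circ\Phi_{\theta_0}$. Here $\alpha$ is invertible and affine, and $\Phi_\theta$ is a composition of $t$ blocks with $b$ neurons in total and parameters $\theta=(u_i,v_i,c_i)_{i\le b}$. Put $y_0=\alpha^{-1}(0)$.

For any $s\in\{0,1\}^b$ and any $\theta$, freezing gives an affine map $x\mapsto J_s(\theta)x+o_s(\theta)$ whose coefficients are polynomials in $\theta$. Define the rational function
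$$x_s(\theta)=J_s(\theta)^{-1}\big(y_0-o_s(\theta)\big).$$
If $s$ is the pattern of one of our zeros and $\theta$ is near $\theta_0$, then $x_s(\theta)$ is the perturbed zero.

Let $X$ be a set of $\kappa(d,r)+1$ such patterns. Choose a matrix $V$ for which $VX$ is $r$-determining. Let $\theta^*$ have $u_i=0$, $c_i=1$, and $v_i$ equal to the $i$-th column of $V$. Then
$$J_s(\theta^*)=I,\qquad x_s(\theta^*)=y_0-Vs.$$
So some minor certifying that $(x_s(\theta))_{s\in X}$ is $r$-determining is defined and nonzero at $\theta^*$. It is therefore a nonzero rational function of $\theta$. This conclusion is algebraic, and does not require the patterns in $X$ to occur at $\theta^*$.

There are finitely many sets $X$. Hence some $\theta$ arbitrarily close to $\theta_0$ makes all the chosen minors nonzero. Apply Lemma 3. ∎

For a copier $\Psi$, define *cells* recursively. The only cell of level $0$ is $Q$. A cell of level $j$ is mapped affinely onto $Q$ by the iterate $\Psi^j$. Its $n$ children are the preimages of the $n$ parallelepipeds under this bijection.

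**Lemma 5.** *Let $\Psi$ be an $(n,\kappa,1)$-copier, let $G$ be a $(k,w,H)$-network, and put $h=w\min\{H,w\}$. If $\kappa h<n$, then for each $j\le k$ there are at least $(n-\kappa h)^j$ cells of level $j$ on which all neurons of the first $j$ layers of $G$ are affine.*

*Proof.* Suppose that the first $j-1$ layers are affine on a cell of level $j-1$. Proposition 1 gives at most $h$ nonzero affine functions for layer $j$. Each has zeros in at most $\kappa$ children. Layer $j$ is affine on all the other children. ∎

**Proof of Theorem 1(a).** We may assume $D=d$. Take $\Psi$ from Lemma 4 with $r=1$, and put
$$f(x)=\zeta_{W+1}\big((\Psi^k(x))_1\big).\tag{4}$$
This uses $kt+1\le L$ blocks, and the remaining blocks can be the identity.

Suppose that $2^{d-1}w\min\{H,w\}<p_d^{\,t}$. By (2) and Lemma 5, every $(k,w,H)$-network is affine on some cell of level $k$. On that cell, $f$ consists of at least two distinct affine pieces of equal volume. So the network differs from $f$ on at least half of the cell. The cells do not depend on the network, and their least volume is positive. Quasi-equivalence therefore fails. ∎

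**Proof of Theorem 2.** We have $t\ge L/(2k)$ and $t'\le3L/k$. Also,
$$1\le\log(1+W)\le\Lambda\le W/\ln2.$$

*Residual lower bound.* Take $d=\min\{D,\max\{1,\lfloor W/3\rfloor\}\}$. Either $d=1$ or $p_d\ge4^d$, so $2^{d-1}\le\sqrt{p_d}$. Theorem 1(a) gives $w_H^2\ge p_d^{\,t/2}$. If $d=D$, then $W\ge D$ and $\log p_d\ge\Lambda/2$. If $d<D$, then $\log p_d\ge2W/5\ge\Lambda/4$. Hence $\log w_H\ge t\Lambda/16\ge\Lambda L/(32k)$.

*Residual upper bound.* We have $R=2^W$ for $W\le D$, and $R\le(eW/D)^D$ otherwise. In both cases $\log R\le3\Lambda$. Moreover,
$$(t'W+1)(2D+W)\le D(t'+1)(W+1)^2.$$
Theorem 1(b) gives $\log w_H\le\log D+(4t'+2)\Lambda\le\log D+14\Lambda L/k$.

*Fully connected networks.* Take $d=\lfloor W/4\rfloor\ge W/7$ and blocks of width $3d$. By (1) and Theorem 1(a), $w_H^2\ge4^{dt}/2^{d-1}\ge2^{dt}$, which gives the lower bound. By (3), $\log w_H\le2Wt'+W\le7WL/k$. ∎

## Appendix C. Proof of Theorem 3

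**Sketch of proof.** In a network with the most patterns, we assign a vertex to each activation region. A vertex is cut out by only $W$ neurons, so a long run of layers contains none of them. Freezing the other layers turns these vertices into regular zeros of that run.

Fix $W\ge2$. Since $N(a+c)\le N(a)N(c)$, the limit
$$\lambda=\lim_{L\to\infty}L^{-1}\log N(L)$$
exists. Folding $\lfloor W/2\rfloor$ coordinates and using (1) shows that $\lambda\ge\lfloor W/2\rfloor$.

**Lemma 6.** *As $t\to\infty$, there are fully connected networks $S:\mathbb R^d\to\mathbb R^d$, with $1\le d\le W$ and $t$ hidden layers of width $W$, that have at least $2^{\lambda t-o(t)}$ regular zeros.*

*Proof.* Put $L_0=(W+1)t$. Take a network on $\mathbb R^W$ with $N(L_0)$ patterns, and one witness input for each pattern. Lower the biases slightly, from the last layer to the first, so that no pre-activation vanishes at a witness. All patterns now survive small perturbations. We may thus assume that $T_1$ is invertible.

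We may also assume that, for every pattern, no $W+1$ frozen pre-activations have a common zero. Their constant terms depend on their own biases through a unit triangular linear map. A common zero forces these $W+1$ terms into a subspace of dimension at most $W$, which generic biases avoid.

For a pattern $s$, consider the polyhedron defined by the weak sign conditions on its frozen pre-activations. It is nonempty, and it contains no line because $T_1$ is invertible. Choose a vertex. Exactly $W$ pre-activations vanish there, and their gradients are independent. Some set $I$ of $W$ neurons arises in this way for at least $N(L_0)/(WL_0)^W$ patterns.

Divide the layers into $W+1$ consecutive runs of length $t$. One run contains no neuron of $I$. Let it have $a$ layers before it and $c$ after it. Among the patterns with vertex set $I$, at least
$$n=\frac{N(L_0)}{(WL_0)^W\,N(a)\,N(c)}$$
agree with each other outside the run. Since $a+c=Wt$, and $a,c$ are multiples of $t$, we have $\log n=\lambda t-o(t)$.

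Freeze the layers outside the run according to this common pattern. Suppose that $d$ neurons of $I$ come after the run. The equations of the other $W-d$ neurons define one $d$-dimensional affine subspace containing all the selected vertices. Parametrize it by $\mathbb R^d$, and let $S$ output the $d$ later pre-activations in $I$. The frozen layers are affine, so $S$ has $t$ hidden layers.

Every selected vertex is a zero of $S$. No pre-activation of the run vanishes there. The Jacobian is invertible because the $W$ gradients are independent. The vertices are distinct because their patterns on the run differ. Finally, $n>1$ for large $t$, which forces $d\ge1$. ∎

**Lemma 7.** *Let a fully connected network $S:\mathbb R^d\to\mathbb R^d$ with $b$ neurons have $n$ regular zeros, and put $e=\binom{d+r}{d}$. After an arbitrarily small perturbation of the parameters, any set of more than $(b+1)^e$ of these zeros is $r$-determining.*

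*Proof.* Let $X$ be such a set. Its points have distinct patterns. By Sauer's lemma, there are neurons $i_1,\dots,i_e$ and zeros $x_1,\dots,x_e\in X$ such that $i_j$ is active at $x_j$ and inactive at the other $e-1$ points.

Change the outgoing weights of $i_j$ by a small vector $v$. The other $e-1$ zeros do not move. At $x_j$, a positive multiple of $v$ is added to the next pre-activation vector, or to the output. The derivative of the output with respect to that vector maps onto $\mathbb R^d$, since the invertible Jacobian of $S$ factors through it. By the implicit function theorem, the map from the parameters to $(x_1,\dots,x_e)$ is a submersion.

The $e\times e$ evaluation determinant is a nonzero polynomial in these points, so it is a nonzero rational function of the parameters. Choose nearby parameters at which it is nonzero for each of the finitely many sets $X$. ∎

Rescale the input in Lemma 6 so that the zeros lie inside $Q$, and apply Lemmas 7 and 3. For fixed $W$ and $r$, we obtain an $(n,\kappa,r)$-copier with $t$ fully connected layers of width $W$ and
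$$n/\kappa\ge2^{\lambda t-o(t)}.\tag{5}$$
With this copier we use $\zeta_2$ as the final zigzag in (4). It takes one layer of two neurons, so $f\in\mathrm{FC}(D,W,L)$ on the cube.

**Proof of Theorem 3(a).** The proof of Theorem 1(a), with the copier (5), gives $w_HH\ge2^{\lambda t-o(t)}$. By (3), $w_H\le2^{\lambda t+o(t)}$. The result follows from $\log H=o(t)$, $t\sim L/k$ and $\log N(L)\sim\lambda L$. ∎

For part (b) we need a quasi-equivalence version of the familiar fact that one hidden layer cannot form a corner.

**Lemma 8.** *Let $d\ge2$ and $\chi(y)=\sigma(y_2-\sigma(y_1))$. For each $w$ there is $\delta>0$ such that every function of the form "affine plus a linear combination of $w$ ReLUs of affine functions" differs from $\chi$ on a subset of $Q$ of measure at least $\delta$.*

*Proof.* Otherwise take a sequence $G_\nu$ for which this measure tends to zero. Normalize the coefficient vectors of the pre-activations, and pass to a subsequence along which they converge to nonzero affine functions $\ell_1,\dots,\ell_w$.

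Choose interior points $y^+$ and $y^-$ on $\{y_1=0\}$, with $y_2^+>0>y_2^-$, at which only the $\ell_i$ proportional to $y_1$ vanish. Next to each point, choose two small closed balls, one on each side of $\{y_1=0\}$. For large $\nu$, both $G_\nu$ and $\chi$ are affine on each ball, and so they coincide there.

The difference between the affine expressions of $G_\nu$ on the two sides comes only from the neurons whose limits are proportional to $y_1$. It is therefore the same at $y^+$ and at $y^-$. For $\chi$, this difference is $-y_1$ at $y^+$ and $0$ at $y^-$, a contradiction. ∎

**Proof of Theorem 3(b).** The upper bound follows from (3).

For the lower bound, take the copier (5) with $\tau=\lfloor(L-2)/(k-1)\rfloor$ layers. A network with one input has at most $(W+1)^\tau$ regular zeros, whereas $2^\lambda\ge2^{\lfloor W/2\rfloor}>W+1$ for $W\ge8$. Hence $d\ge2$ for large $\tau$.

The function $f=\chi\circ\Psi^{k-1}$ has at most $L$ hidden layers. If $\kappa w<n$, Lemma 5 gives a cell of level $k-1$ on which the first $k-1$ layers of the target are affine. On that cell the target has the form in Lemma 8, and $f$ is $\chi$ in affine coordinates. So they differ on a set whose measure is bounded below independently of the target. Therefore
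$$w_1\ge n/\kappa\ge2^{\lambda\tau-o(\tau)}=N(L)^{(1-o(1))/(k-1)}.\qquad∎$$
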